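# Asymptotic Normality of Density Quantile Tail Index Estimators: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

Tail exponents can be estimated by regressing the logarithm of a kernel estimate of Parzen's density-quantile function on a fixed interior range of percentiles. We give a short proof of the central limit theorem of Holan and McElroy that underlies this method. The proof writes the statistic, up to a negligible error, as a weighted sum of independent exponential variables, and uses no weak convergence of stochastic processes. We assume an i.i.d. sample with a positive, continuously differentiable quantile density, a Lipschitz weight function, an absolutely continuous kernel with compact support and mean zero, and bandwidths with $h\to0$ and $nh^2\to\infty$. The limit holds after subtracting a deterministic bias of order $h^2$. This centering may be omitted exactly when the bias is $o(n^{-1/2})$, in particular when $nh^4\to0$, and an example shows that it cannot always be omitted. Asymptotic normality of the tail exponent estimator follows when the regression model is correctly specified.

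**Keywords.** Density quantile, Order statistics, Quantile density, Rényi representation, Tail exponent.

## 1 Introduction

Data with heavy tails are common in the sciences, and often the main thing one wishes to learn from them is how quickly the tails decay. The estimators of Hill (1975) and Pickands (1975) measure this rate from the extreme order statistics. Parzen (1979) instead describes tails through the density-quantile function. Building on that description, Holan and McElroy (2007), hereafter HM, estimate each tail exponent by least squares.

The main theorem of HM (their Theorem 4) is a central limit theorem for weighted sums of the logarithm of a kernel quantile density estimator. Asymptotic normality of the tail exponent estimator (their Theorem 2) is deduced from it. Their proof develops compactness and tightness criteria for continuous processes, and combines these with a theorem of Falk (1985) and the weak convergence of the quantile process to obtain a functional limit theorem. The logarithm is handled with the uniform rates of Cheng (1995). A revised treatment appears in Holan and McElroy (2010). AL-Najafi and Viharos (2020) extend the method to weighted least squares, quoting the central limit theorem from that paper. In related work, Bouzebda et al. (2011) study the unweighted integral of the logarithm, an entropy estimator, through an invariance principle for the quantile process.

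Our proof needs three classical facts about independent variables: the representation of exponential order statistics due to Rényi (1953), Kolmogorov's inequality and Lyapunov's theorem. The idea of combining Rényi's representation with a Taylor expansion belongs to Chernoff, Gastwirth and Johns (1967), who used it for linear combinations of order statistics. Exponential representations are also standard for sums of functions of spacings; see Holst (1979) and Hall (1984). Centering at the smoothed quantile density, under the condition $nh^2\to\infty$, goes back to the pointwise theorem of Falk (1986). What we add is the observation that these tools suffice for the theorem of HM, because every stochastic remainder is $O_P(1/(nh))$ on average.

The statement in HM needs two repairs. One of its kernel conditions cannot be met when $h\to0$, and we do without it. Once that condition is removed, the stated conclusion fails for some large bandwidths because of bias. We prove a centered version for all bandwidths with $h\to0$ and $nh^2\to\infty$, which yields the uncentered conclusion in every case where it is true.

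Section Two recalls the tail exponents and Section Three defines the estimators. Section Four states the results and compares their hypotheses with those of HM. Section Five gives an example concerning the bias, and Section Six concludes. The proofs are in the appendix.

## 2 Tail Exponents

Let $X_1,\dots,X_n$ be i.i.d. with density $f$, quantile function $Q$ and quantile density $q=Q'$, so that the density-quantile function is $fQ=1/q$. The left and right tail exponents of Parzen (1979, 2004) are the indices $\alpha_0$ and $\alpha_1$ of regular variation of $fQ$ at $0$ and at $1$.

HM represent the logarithm of the slowly varying factor by a cosine series. As in their asymptotic theory, we take the series to be finite. Fix an integer $p\ge0$ and an interval $U=[a,b]$ with $0<a<b<1$, and put
$$z(u)=(\log u,\,1,\,2\cos 2\pi u,\dots,2\cos 2\pi pu)^\top .$$
The model is
$$-\log q(u)=z(u)^\top\beta,\qquad u\in U, \tag{1}$$
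and the first coordinate $\alpha$ of $\beta$ is the left tail exponent. For the right tail exponent, replace $\log u$ by $\log(1-u)$ in $z$. Everything below covers both cases.

## 3 Tail Exponent Estimators

### 3.1 The kernel quantile density estimator

Let $K$ be a kernel and $h=h_n>0$ a bandwidth. For a function $y$ on $(0,1)$, define
$$Ty(u)=\frac1{h^2}\int_0^1 y(x)\,K'\Big(\frac{u-x}{h}\Big)\,dx. \tag{2}$$
Let $Q_n(x)=X_{(\lceil nx\rceil)}$ be the sample quantile function. The convolution estimator of $q$ and its deterministic counterpart are
$$\widehat q_n=TQ_n,\qquad \widetilde q_n=TQ .$$
The argument of $K'$ is oriented as in the proofs of HM; their display (12) reverses it.

### 3.2 The regression estimator

From now on, $\sum_k$ runs over $\lceil na\rceil\le k\le\lfloor nb\rfloor$. The estimator $\widehat\alpha$ is the first coefficient in the least squares regression of $-\log\widehat q_n(k/n)$ on $z(k/n)$ over these $k$.

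Under the conditions below, all the values $\widehat q_n(k/n)$ are positive with probability tending to one. On the exceptional event our statistics may be defined arbitrarily.

## 4 Asymptotic Results

We use the following conditions.

**(Q)** The function $q$ is positive and continuously differentiable on $(0,1)$.

**(K)** The kernel $K$ is absolutely continuous on $\mathbb R$ and vanishes outside $[-1,1]$. Also $\int K(s)\,ds=1$ and $\int sK(s)\,ds=0$.

**(H)** $h\to0$ and $nh^2\to\infty$.

Write $\mu_2=\int s^2K(s)\,ds$. For a Lipschitz function $G$ on $U$, with almost everywhere derivative $g$, define
$$S_n=\frac1{\sqrt n}\sum_k G(k/n)\log\frac{\widehat q_n(k/n)}{q(k/n)},\qquad 
\gamma_n=\frac1n\sum_k G(k/n)\log\frac{\widetilde q_n(k/n)}{q(k/n)} .$$
The number $\gamma_n$ is the deterministic bias. With $\phi=G/q$, define for continuous $y$
$$\Lambda(y)=\phi(b)y(b)-\phi(a)y(a)-\int_a^b\phi'(u)y(u)\,du .$$
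For continuously differentiable $y$ this equals $\int_a^b\phi y'$. If $W$ is a Brownian bridge, then
$$\Lambda(qW)=G(b)W(b)-G(a)W(a)-\int_a^bW(u)\Big(g(u)-G(u)\frac{q'(u)}{q(u)}\Big)du,$$
which is the centered normal limit appearing in HM.

We first state the result for the tail exponent, which corresponds to Theorem 2 of HM.

**Theorem 1** *(Asymptotic Normality) Assume (Q), (K), (H) and the model (1). Suppose that $A=\int_a^b z z^\top du$ is invertible, and let $G(u)$ be the first coordinate of $A^{-1}z(u)$. Then*
$$\sqrt n\,(\widehat\alpha-\alpha+\gamma_n)\stackrel{\mathcal L}{\Longrightarrow}\Lambda(qW).$$
*Moreover, $\sqrt n(\widehat\alpha-\alpha)\stackrel{\mathcal L}{\Longrightarrow}\Lambda(qW)$ if and only if $\sqrt n\gamma_n\to0$. This holds whenever $nh^4\to0$.*

Theorem 1 follows from the main theorem, which corresponds to Theorem 4 of HM and does not involve the model (1).

**Theorem 2** *Assume (Q), (K) and (H), and let $G$ be any Lipschitz function on $U$. Then*
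$$S_n-\sqrt n\,\gamma_n\stackrel{\mathcal L}{\Longrightarrow}\Lambda(qW) \tag{3}$$
*and*
$$\gamma_n=\tfrac12\mu_2\,\Lambda(q')\,h^2+o(h^2). \tag{4}$$
*Moreover, $S_n\stackrel{\mathcal L}{\Longrightarrow}\Lambda(qW)$ if and only if $\sqrt n\gamma_n\to0$. This holds whenever $nh^4\to0$.*

**Remark 1** The hypotheses of HM imply ours.

- Their bandwidth condition is (H), and their $G$ has a bounded derivative.
- Their $q=1/fQ$ is positive, and their condition $Q_1$ makes it twice differentiable. This gives (Q).
- Their kernel is differentiable and satisfies Cheng's conditions $K_1$–$K_7$, which are listed in AL-Najafi and Viharos (2020). For a convolution kernel, $K_2$ says that $K\ge0$ and that $K$ has mass one on each of a sequence of bounded intervals exhausting $\mathbb R$. Hence $K$ is a compactly supported probability density. Condition $K_3$ gives it mean zero, and $K_5$ makes $K'$ integrable. After rescaling $h$ by a constant, this gives (K).

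We do not use their conditions $Q_2$, $Q_3$, $K_8$ or (20).

**Remark 2** Condition $K_8$ of HM asks that the functions $h_n^{-1}K(\cdot/h_n)$ be Hölder continuous, with an exponent $\eta>0$ and a constant $C$ independent of $n$. Choose $s$ with $K(s)\neq0$ and compare the values at $hs$ and $h$. This gives $|K(s)|/h\le C(2h)^\eta$, which is impossible as $h\to0$. The condition must therefore be dropped for the theorem to have content.

**Remark 3** HM state the limit without centering, for all bandwidths satisfying (H). Section Five shows that this is false once $K_8$ is dropped. The version in Holan and McElroy (2010), as restated by AL-Najafi and Viharos (2020), adds the assumptions that $K$ is symmetric and $nh^4\to0$. That case is covered by the last assertion of each theorem.

## 5 An Example

Let $Q(u)=-1/u$, so that $q(u)=u^{-2}$ and $\alpha_0=2$. Let $K$ be a smooth symmetric probability density supported on $[-1,1]$, and take $h=cn^{-1/5}$ with $0<c<\min(a,1-b)$. These choices satisfy all the conditions of HM except $K_8$. Since $\mu_2>0$ and
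$$\Lambda(q')=\int_a^b G\,\frac{q''}{q}\,du=6\int_a^b\frac{G(u)}{u^2}\,du,$$
formula (4) with $G\equiv1$ shows that $\sqrt n\gamma_n$ is positive and of exact order $n^{1/10}$. By (3), $S_n\to\infty$ in probability.

The tail exponent estimator is affected in the same way. For $p=0$, the function $G$ of Theorem 1 is a positive multiple of $\log u$ minus its average over $U$. It is increasing with integral zero, while $u^{-2}$ is decreasing, so $\Lambda(q')<0$. Thus $\sqrt n(\widehat\alpha-2)\to\infty$ in probability.

## 6 Discussion

Two features keep the proof short. First, the estimator is a moving average of sample spacings, and Rényi's representation turns it directly into a linear form in independent variables. There is then no process whose tightness has to be checked. Second, the quadratic term of the logarithm enters only through its average over $k$. A variance bound controls this average, so no sharp uniform rate for $\widehat q_n$ is required.

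The results concern independent observations, convolution kernels and a fixed interval $U$. They do not address intervals that approach an endpoint of $(0,1)$, or the error made by truncating an infinite cosine series in (1).

## Appendix

We use the following classical results. For the second and third, see Billingsley (1995, Theorems 22.4 and 27.3).

1. *Rényi (1953).* The order statistics of $n$ independent standard exponential variables have the same joint law as $\big(\sum_{m=0}^{i-1}E_m/(n-m)\big)_{1\le i\le n}$, where the $E_m$ are independent standard exponentials.
2. *Kolmogorov.* If $M_1,\dots,M_N$ are the partial sums of independent centered variables, then $\mathbb P(\max_i|M_i|\ge t)\le \mathbb EM_N^2/t^2$.
3. *Lyapunov.* Let the $\xi_m$ be i.i.d. with mean $0$, variance $1$ and $\mathbb E|\xi_m|^3<\infty$. If the constants $w_{nm}$ are uniformly bounded and $n^{-1}\sum_{m=0}^{n-1}w_{nm}^2\to\sigma^2$, then $n^{-1/2}\sum_{m=0}^{n-1}w_{nm}\xi_m\stackrel{\mathcal L}{\Longrightarrow}N(0,\sigma^2)$. (For $\sigma=0$ this is Chebyshev's inequality.)

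**Proof of Theorem 2.** Fix a compact interval $V\subset(0,1)$ with $U$ in its interior, and take $n$ so large that $V$ contains every point within $h+1/n$ of $U$. Constants $C$ and order symbols are uniform over points and indices in the ranges considered.

Two properties of $T$ follow directly from (2). First,
$$\sup_U|Ty|\le Ch^{-1}\sup_V|y| . \tag{A.1}$$
Second, if $y$ equals $y_i$ on each interval $((i-1)/n,i/n]$, then integrating $K'$ over these intervals gives
$$Ty(k/n)=\sum_i\kappa_{k-i}\,n(y_{i+1}-y_i),\qquad \kappa_j=\frac1{nh}K\Big(\frac j{nh}\Big). \tag{A.2}$$
The weights vanish for $|j|>nh$, and they satisfy $\sum_j\kappa_j\to1$, $\sum_j|\kappa_j|\le C$ and $\sum_j\kappa_j^2\le C/(nh)$. Also, integration by parts gives $\widetilde q_n(u)=\int K(s)q(u-hs)\,ds$, so $\widetilde q_n\to q$ uniformly on $U$.

*Step 1: reduction to independent variables.* Put $H(t)=Q(1-e^{-t})$ and $r(u)=(1-u)q(u)$. Then $H$ is twice continuously differentiable on $(0,\infty)$, and $H'(-\log(1-u))=r(u)$. By Rényi's representation we may assume that
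$$X_{(i)}=H\Big(\sum_{m=0}^{i-1}\frac1{n-m}+M_i\Big),\qquad M_i=\sum_{m=0}^{i-1}\frac{\xi_m}{n-m},\qquad \xi_m=E_m-1 .$$
Let $x\in V$ and $i=\lceil nx\rceil$. The deterministic sum equals $-\log(1-x)+O(1/n)$. Furthermore $\mathbb EM_i^2\le C/n$, so the maximum of $|M_i|$ over these $i$ is $O_P(n^{-1/2})$ by Kolmogorov's inequality. Taylor's theorem therefore gives, uniformly on $V$,
$$Q_n(x)-Q(x)=r(i/n)M_i+O_P(1/n).$$
Apply $T$, using (A.2) for the leading term and (A.1) for the remainder. Since $n\,r(i/n)(M_{i+1}-M_i)=q(i/n)\xi_i$, we obtain
$$\widehat q_n(k/n)-\widetilde q_n(k/n)=Z_k+O_P\Big(\frac1{nh}\Big),\qquad 
Z_k=\sum_i\kappa_{k-i}\big\{q(i/n)\xi_i+\rho_iM_{i+1}\big\}. \tag{A.3}$$
Here $\rho_i=n\{r((i+1)/n)-r(i/n)\}$, which is bounded for the indices that occur.

*Step 2: removal of the logarithm.* Applying (A.1) to the leading term in Step 1 gives $\max_k|Z_k|=O_P(n^{-1/2}h^{-1})$, which is $o_P(1)$ by (H). Independence of the $\xi_i$ and Minkowski's inequality give
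$$(\mathbb EZ_k^2)^{1/2}\le C\Big(\sum_j\kappa_j^2\Big)^{1/2}+Cn^{-1/2}\sum_j|\kappa_j|\le C(nh)^{-1/2},$$
so that $\sum_kZ_k^2=O_P(1/h)$.

By (A.3), with probability tending to one, all the ratios $\widehat q_n(k/n)/\widetilde q_n(k/n)$ lie within $1/2$ of $1$. Using $|\log(1+t)-t|\le t^2$ for $|t|\le1/2$, we conclude that
$$S_n-\sqrt n\gamma_n=\frac1{\sqrt n}\sum_k G(k/n)\log\frac{\widehat q_n(k/n)}{\widetilde q_n(k/n)}
=\frac1{\sqrt n}\sum_k\frac{G(k/n)}{\widetilde q_n(k/n)}Z_k+O_P\Big(\frac1{\sqrt n\,h}\Big). \tag{A.4}$$
The last term is $o_P(1)$ by (H).

*Step 3: the central limit theorem.* Put $c_i=\sum_k\kappa_{k-i}G(k/n)/\widetilde q_n(k/n)$. These numbers are uniformly bounded, and they vanish unless $i/n$ is within $h$ of $U$; terms with $c_i=0$ are omitted below. Collecting the coefficient of each $\xi_m$, the leading term of (A.4) becomes $n^{-1/2}\sum_{m=0}^{n-1}w_{nm}\xi_m$, where
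$$w_{nm}=c_m\,q(m/n)+\frac1{n-m}\sum_{i=m}^{n-1}c_i\rho_i .$$
The $w_{nm}$ are uniformly bounded. For $v\in(0,1)\setminus\{a,b\}$, the properties of the $\kappa_j$ give $c_{\lfloor nv\rfloor}\to\phi(v)1_U(v)$, and also $\rho_{\lfloor nv\rfloor}\to r'(v)$. By bounded convergence,
$$w_{n,\lfloor nv\rfloor}\longrightarrow w(v)=G(v)1_U(v)+\frac1{1-v}\int_{U\cap(v,1)}\phi(u)r'(u)\,du ,$$
and then $n^{-1}\sum_mw_{nm}^2\to\sigma^2=\int_0^1w^2$. Lyapunov's theorem shows that $S_n-\sqrt n\gamma_n\stackrel{\mathcal L}{\Longrightarrow}N(0,\sigma^2)$.

To recognize this law, let $B$ be a standard Brownian motion and set $M(u)=\int_0^u(1-v)^{-1}dB(v)$. The Gaussian process $W(u)=(1-u)M(u)$ has covariance $u(1-v)$ for $u\le v$, so it is a Brownian bridge. Since $qW=rM$, integration by parts and an interchange of integrals give
$$\Lambda(qW)=\int_a^b\phi\,d(rM)=\int_a^bG\,dB+\int_a^b\phi r'M\,du=\int_0^1w\,dB .$$
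This variable has law $N(0,\sigma^2)$, which proves (3).

*Step 4: the bias.* Let $\widetilde Q_n(u)=\int K(s)Q(u-hs)\,ds$, so that $\widetilde Q_n'=\widetilde q_n$. Since $K$ has mean zero and $q'$ is uniformly continuous on $V$, Taylor's theorem gives, uniformly on $U$,
$$\widetilde q_n-q=o(h),\qquad \widetilde Q_n-Q=\tfrac12\mu_2h^2q'+o(h^2).$$
The first relation implies $G\log(\widetilde q_n/q)=\phi\,(\widetilde q_n-q)+o(h^2)$. The functions $\phi\,(\widetilde q_n-q)$ are bounded and Lipschitz uniformly in $n$, so replacing their Riemann sum by an integral costs $O(1/n)=o(h^2)$. Hence
$$\gamma_n=\int_a^b\phi\,(\widetilde Q_n-Q)'\,du+o(h^2)=\Lambda(\widetilde Q_n-Q)+o(h^2).$$
As $\Lambda$ is linear and bounded in the uniform norm, the second relation yields (4).

Finally, if $\sqrt n\gamma_n\to0$, then (3) gives $S_n\stackrel{\mathcal L}{\Longrightarrow}\Lambda(qW)$. By (4), this is the case when $nh^4\to0$. Conversely, suppose that $S_n$ has this limit. Then (3) forces $\sqrt n\gamma_n$ to be bounded. Translation by any of its limit points preserves the limit law, so every limit point is zero. $\square$

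**Proof of Theorem 1.** Since $z$ is Lipschitz on $U$, we have $A_n=n^{-1}\sum_kz(k/n)z(k/n)^\top=A+O(1/n)$, and hence $A_n^{-1}=A^{-1}+O(1/n)$. By (1) and the normal equations, $\widehat\alpha-\alpha$ is the first coordinate of $-A_n^{-1}v_n$, where
$$v_n=\frac1n\sum_kz(k/n)\log\frac{\widehat q_n(k/n)}{q(k/n)} .$$
Theorem 2, applied to each coordinate of $z$, gives $v_n=O_P(n^{-1/2}+h^2)=o_P(1)$. The first coordinate of $A^{-1}v_n$ is $n^{-1/2}S_n$, so
$$\sqrt n(\widehat\alpha-\alpha)=-S_n+o_P(1).$$
All the assertions now follow from Theorem 2 and the symmetry of the law of $\Lambda(qW)$. $\square$
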